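# Sharp Convergence Rates of Adaptive Nash Equilibrium Seeking under Quasi-Periodic Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang's adaptive law steers uncertain nonlinear players to the Nash equilibrium of a strongly monotone game over a switching network, despite disturbances with unknown bounds. We determine how fast it does so. Let a player's disturbance be quasi-periodic with $m$ rationally independent frequencies and nondegenerate extrema, and let its regressor be constant at the equilibrium. For almost all frequencies, its state converges either exponentially or with an envelope of exact order $t^{-3/(m+1)}$. The second alternative occurs on an open set of initial conditions for every value of the feedback gain. For every nonresonant frequency vector and almost every phase, we also find the lower decay exponent of the integrated error of these slow solutions. It has a transition at Diophantine exponent $m+1$. Finally, one time-invariant Lipschitz term added to the gain update gives exponential convergence with bounded signals for every bounded disturbance, without persistent excitation.

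**Index Terms.** Nash equilibrium seeking, adaptive sliding mode control, convergence rate, quasi-periodic disturbances, Diophantine approximation.

## I. Introduction

Consensus-based Nash equilibrium seeking was developed for static networks in [1], [2] and for jointly strongly connected switching networks in [3]. Disturbances generated by an exosystem, such as sums of sinusoids, were rejected in [4] by means of a model of the exosystem. Huang [5] dispensed with such a model and also allowed uncertain nonlinear dynamics. His law contains a sign term whose gain integrates the modulus of a tracking error. Its network part converges exponentially, but convergence of the actions is deduced from Barbalat's lemma, which gives no rate.

This paper asks what the model-free law costs on the disturbances that an exosystem would generate. The answer depends on how many independent frequencies are present and on their arithmetic.

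We work in the setting of [5], with nonnegative initial sign gains. In items 1) to 3), the player's regressor is constant at the equilibrium, and its disturbance is quasi-periodic with nondegenerate extrema and nonresonant frequency vector $\omega\in\mathbb R^m$. A solution is *slow* if the player's state does not converge exponentially. The Diophantine exponent $\tau(\omega)$ equals $m-1$ for almost every $\omega$.

1. If $\tau(\omega)<m+1$, the state error of every slow solution has an envelope of exact order $t^{-3/(m+1)}$. For players of order at least two, that of the action error has exact order $t^{-4/(m+1)}$ (Theorem 2).
2. For almost every phase, the integrated error of every slow solution has lower decay exponent $2/\max\{m+1,\tau(\omega)\}$ (Theorem 3).
3. Slow solutions fill an open set for every feedback gain. Whenever the initial sign gain is insufficient, a large feedback gain forces the solution to be slow (Theorem 4).
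4. Adding a multiple of the distance from the sign gain to a lattice to its update makes every solution converge exponentially. This holds for all bounded measurable disturbances and for time-varying regressors (Theorem 5).

The closest earlier work on the gain update is in adaptive sliding mode control. Finite-time convergence was asserted for it in [6]; see also [7]. Gaps in such arguments were discussed in [8]. We know of no earlier exact rate for this update. Barrier-function gains [9] guarantee a prescribed neighborhood of the sliding set. Transient bounds can also be imposed by switching on monitoring functions [10] or by time-varying funnels [11]. The term used in item 4) needs neither a clock nor a switching logic.

Section II recalls the control law and two facts about linear flows on tori. Section III contains the results.

**Notation.** The symbols $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denote the usual vector norms, $|S|$ is the Lebesgue measure of a set $S$, and $s_+=\max\{s,0\}$. The torus $\mathbb T^m=\mathbb R^m/2\pi\mathbb Z^m$ carries the Euclidean distance. The letters $c,C$ denote positive constants that may change from line to line. They never depend on time and, unless stated otherwise, may depend on the solution. We write $f\asymp g$ if $cg\le f\le Cg$ for all large $t$.

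## II. Preliminaries

### A. The Game and the Control Law

Player $i\in\{1,\dots,N\}$ has an action $x_i\in\mathbb R^{n_i}$, a cost $f_i(\boldsymbol x)$ with $\boldsymbol x=\mathrm{col}(x_1,\dots,x_N)$, and dynamics

$$x_i^{(r_i)}+g_i(\xi_i,t)\theta_i=u_i+d_i(t),\qquad \xi_i=\mathrm{col}(x_i,\dots,x_i^{(r_i-1)}). \tag{1}$$

The matrix $g_i$ is known and the constant vector $\theta_i$ is not. The communication graph has adjacency weights $a_{ij}(t)$. The following hypotheses are those of [5], except that $d_i$ need only be measurable.

**Assumption 1.** Each $f_i$ is convex and continuously differentiable in $x_i$. The map $\mathrm{col}(\nabla_1f_1,\dots,\nabla_Nf_N)$ is strongly monotone and globally Lipschitz.

**Assumption 2.** The graph switches among finitely many digraphs with a positive dwell time. Some subsequence of the switching instants divides $[0,\infty)$ into intervals of uniformly bounded length, each with a strongly connected union graph.

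**Assumption 3.** Each $g_i$ is continuous in $t$. On bounded sets of $\xi_i$, it is bounded and Lipschitz in $\xi_i$, uniformly in $t$. Each $d_i$ is measurable and bounded.

Let $\boldsymbol x^*$ be the unique Nash equilibrium. Put

$$\gamma_i=x_i^{(r_i-1)}+\sum_{l=0}^{r_i-2}c_l^i x_i^{(l)}, \tag{2}$$

where, for $r_i\ge2$, $c_0^i=1$ and $s^{r_i-1}+\sum_l c_l^is^l$ is Hurwitz. With $e_i=\hat\gamma_i-\gamma_i$ and $z_i=\mathrm{col}(z_{i1},\dots,z_{iN})$, the law of [5] is

$$u_i=-\delta k_i\nabla_if_i(z_i)+g_i\hat\theta_i-\sum_{l=0}^{r_i-2}c_l^ix_i^{(l+1)}+\kappa_ie_i+\hat D_i\,\mathrm{sgn}(e_i), \tag{3a}$$

$$\dot{\hat\gamma}_i=-\delta k_i\nabla_if_i(z_i),\qquad \dot z_{ij}=-\sum_{l=1}^N a_{il}(t)(z_{ij}-z_{lj})-a_{ij}(t)(z_{ij}-\hat\gamma_j), \tag{3b}$$

$$\dot{\hat\theta}_i=\Lambda_ig_i^Te_i, \tag{3c}$$

$$\dot{\hat D}_i=\|e_i\|_1. \tag{3d}$$

Here $k_i>0$, $\kappa_i\ge0$, and $\Lambda_i$ is symmetric positive definite. A solution means any maximal Filippov solution with all $\hat D_i(0)\ge0$. The sign acts componentwise, and $\mathrm{sgn}(0)$ may take any value in $[-1,1]$.

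Subsystem (3b) is independent of the other variables. We use the following result about it.

**Theorem 1** ([3]; see [5, Theorem 2]). *Under Assumptions 1 and 2, there is $\delta^*>0$ such that, for each $\delta\in(0,\delta^*)$, the vector $v=\mathrm{col}(\hat{\boldsymbol\gamma}-\boldsymbol x^*,\boldsymbol z-\mathbf 1_N\otimes\boldsymbol x^*)$ satisfies*

$$\|v(t)\|\le C\exp(-at)\|v(0)\| \tag{4}$$

*with $a,C>0$ independent of $v(0)$.*

From now on, Assumptions 1 to 3 hold and $\delta\in(0,\delta^*)$ is fixed.

### B. The Error System

Fix one player and drop its index. Hereafter $e_j$ is the $j$th component of that player's error $e$. With $\tilde\theta=\hat\theta-\theta$,

$$\dot e=-\kappa e-g(\xi,t)\tilde\theta-\hat D\,\mathrm{sgn}(e)-d,\qquad \dot{\tilde\theta}=\Lambda g^Te,\qquad \dot{\hat D}=\|e\|_1. \tag{5}$$

Let $\xi^*=\mathrm{col}(x^*,0,\dots,0)$ and $\tilde\xi=\xi-\xi^*$. For $r\ge2$, the vector $\mathrm{col}(x-x^*,\dot x,\dots,x^{(r-2)})$ is the state of a Hurwitz linear system with input $\gamma-x^*=(\hat\gamma-x^*)-e$. Take $a$ in (4) smaller than the decay rates of these systems, and define

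$$\dot q=-aq+\|e\|_1,\qquad q(0)=\|v(0)\|+\|\tilde\xi(0)\|. \tag{6}$$

Variation of constants and (2) give

$$\|\tilde\xi\|\le C(q+\|e\|),\qquad \|e\|\le C(\|\tilde\xi\|+\|v\|),\qquad \|x-x^*\|\le Cq\ \text{ if } r\ge2. \tag{7}$$

Here $a$ and $C$ are independent of $\kappa$, $d$ and the initial condition.

The next lemma uses the Lyapunov function of [5] with a movable center.

**Lemma 1.** *If $\bar\theta$ is constant and $\|g(\xi(t),t)\bar\theta+d(t)\|_\infty\le M$ on an interval, then*

$$V=\tfrac12\|e\|^2+\tfrac12(\tilde\theta-\bar\theta)^T\Lambda^{-1}(\tilde\theta-\bar\theta)+\tfrac12(\hat D-M)^2 \tag{8}$$

*is nonincreasing there. Solutions are global and bounded, uniformly in $\kappa$ and over bounded sets of initial conditions. Moreover, $e,\tilde\xi\to0$, and $\tilde\theta,\hat D$ converge.*

*Proof.* Almost everywhere, $\dot V=-\kappa\|e\|^2-e^T(g\bar\theta+d)-M\|e\|_1\le0$. Taking $\bar\theta=0$ and using (7) gives boundedness. Hence $e$ is integrable, so $\tilde\theta$ and $\hat D$ converge. Since $\dot e$ is bounded, $e\to0$, and (7) gives $\tilde\xi\to0$. ∎

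The central quantity will be the remaining growth of the gain,

$$R(t)=\hat D(\infty)-\hat D(t)=\int_t^\infty\|e(s)\|_1\,ds. \tag{9}$$

### C. Quasi-Periodic Disturbances

**Assumption 4.** For the chosen player:

- (i) $G=g(\xi^*,t)$ does not depend on $t$.
- (ii) $d(t)=w(\omega t+\varphi)$, where $w$ is a $C^2$ function on $\mathbb T^m$ and $k^T\omega\neq0$ for all $k\in\mathbb Z^m\setminus\{0\}$.
- (iii) Each component $w_j$ has a nonsingular Hessian at its global maximum and minimum points.

**Remark 1.** Part (i) covers all time-invariant plants. Part (iii) holds for an open dense set of $w$. It holds whenever each component of $d$ is a constant plus $m$ sinusoids with frequencies $\omega_1,\dots,\omega_m$ and nonzero amplitudes.

Let $P$ be the finite set of all global maximum and minimum points of the components of $w$. Put

$$\phi(t)=\omega t+\varphi,\qquad \eta(t)=\mathrm{dist}(\phi(t),P),$$

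$$\tau(\omega)=\inf\Big\{\tau>0:\ \inf_{k\in\mathbb Z^m\setminus\{0\}}\|k\|^\tau|k^T\omega|>0\Big\}, \tag{10}$$

with $\inf\emptyset=\infty$. It is classical that $\tau(\omega)\ge m-1$, with equality for almost every $\omega$ and always when $m=1$.

We use the filling-time theorem [12], [13]: *if $\tau>\tau(\omega)$, there is $C$ such that, for $0<\varrho<1$, every orbit segment of duration $C\varrho^{-\tau}$ passes within $\varrho$ of every point of $\mathbb T^m$.*

**Lemma 2.** *For every interval $I$ with $|I|\le1$ and every $\varrho>0$,*

$$|\{s\in I:\eta(s)\le\varrho\}|\le C\varrho,\qquad \int_I\eta^2\ge c|I|^3. \tag{11}$$

*If $\tau>\tau(\omega)$, then for every bounded interval $I$, every $p\in\mathbb T^m$ and $0<\varrho<1$,*

$$c(|I|-C\varrho^{-\tau})\varrho^m\le|\{s\in I:\mathrm{dist}(\phi(s),p)\le\varrho\}|\le C(|I|+\varrho^{-\tau})\varrho^m. \tag{12}$$

*The constants depend only on $\omega$, $P$ and $\tau$.*

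*Proof.* For the first inequality we may assume $\varrho\le1$. Lifted to $\mathbb R^m$, the segment $\phi(I)$ passes within distance one of boundedly many lifts of $P$. It spends time at most $2\varrho/\|\omega\|$ within $\varrho$ of each. This proves the first inequality, and the choice $\varrho=|I|/(2C)$ gives the second.

Denote the measure in (12) by $\mathcal O(I,p,\varrho)$. Its average over $p$ is $c_m|I|\varrho^m$ for $\varrho<\pi$. For any $p,p'$, the filling-time theorem gives a time $s_1\in[0,T]$, with $T=C\varrho^{-\tau}$, such that $\mathrm{dist}(p+\omega s_1,p')\le\varrho/2$. Shifting time by $s_1$ yields

$$\mathcal O([t_1,t_2],p,\varrho')\le\mathcal O([t_1,t_2+T],p',\varrho'+\varrho/2).$$

For the upper bound, take $\varrho'=\varrho$ and average over $p'$. For the lower bound, take $\varrho'=\varrho/2$ and average over $p$. ∎

## III. Main Results

Assumption 4 is in force in Subsections A to C. A solution is called *slow* if there is no $\alpha>0$ with $\tilde\xi(t)=O(\exp(-\alpha t))$.

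### A. Excursions from the Sliding Set

Define the deficit of the sign gain by

$$\Delta(t)=\max_{p\in\mathbb T^m}\|G\tilde\theta(t)+w(p)\|_\infty-\hat D(t). \tag{13}$$

By (5), almost everywhere,

$$|\dot\Delta|\le C\|e\|_1. \tag{14}$$

Nondegeneracy of the extrema gives $|(G\tilde\theta+d)_j|\le\hat D+\Delta-c\eta^2$. Also, $\|g(\xi,t)-G\|\le C\|\tilde\xi\|$. Hence, almost everywhere on $\{e_j\ne0\}$,

$$\frac{d}{dt}|e_j|\le-\kappa|e_j|+\Delta-c\eta^2+C(q+\|e\|). \tag{15}$$

Next, apply Lemma 1 on $[t,T]$ with $\bar\theta=\tilde\theta(t)$ and $M=\hat D(t)+\Delta(t)_++C\sup_{[t,T]}\|\tilde\xi\|$. It gives $(\hat D(T)-M)^2\le\|e(t)\|^2+(M-\hat D(t))^2$, and so

$$\hat D(T)-\hat D(t)\le\|e(t)\|+2\Delta(t)_++C\sup_{[t,T]}\|\tilde\xi\|. \tag{16}$$

This step adapts a standard estimate for Fejér monotone sequences [14]. The constants in (14) to (16) are independent of $\kappa$ and $\varphi$, and are uniform over bounded sets of initial conditions.

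We also need an estimate in the opposite direction. Given $t$, choose an index $j$, a sign $\epsilon=\pm1$ and a global maximum point $p$ of $\epsilon w_j$ such that

$$\epsilon\,(G\tilde\theta(t)+w(p))_j=\hat D(t)+\Delta(t).$$

Between times $t$ and $s$, both $\tilde\theta$ and $\hat D$ move by at most $C(R(t)-R(s))$. Since $\hat D\ge0$ and $\nabla w_j(p)=0$, (5) gives, for almost every $s\ge t$,

$$-\epsilon\dot e_j(s)\ge\Delta(t)-C\big[R(t)-R(s)+\mathrm{dist}(\phi(s),p)^2+\|e(s)\|+\|\tilde\xi(s)\|\big]. \tag{17}$$

Where $\epsilon e_j(s)>0$, the term $2\hat D(s)$ may be added to the right side.

It follows that $\Delta(\infty)\le0$. Otherwise, (17) with $t$ large and the density of the orbit would give $-\epsilon\dot e_j\ge\Delta(\infty)/2$ on arbitrarily late intervals of a fixed length, contradicting $e\to0$. Using (14) and the fact that $w$ is not constant, we obtain

$$\Delta(t)\le CR(t),\qquad \hat D(\infty)>0. \tag{18}$$

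**Lemma 3.** *Let $b=a/3$. A solution is slow if and only if $\exp(bt)R(t)$ is unbounded. Along a slow solution, $R>0$ and, for all large $t$,*

$$\|e\|+\|\tilde\xi\|\le CR^{3/2},\qquad q\le CR^2,\qquad \Delta\ge R/3, \tag{19}$$

$$e_j(t)\ne0\ \Longrightarrow\ \eta(t)\le CR(t)^{1/2}\ \text{ and }\ e_j\text{ has a zero in }[t-CR(t)^{1/2},t]. \tag{20}$$

*Along such a solution, also $\int_t^\infty\|\tilde\xi\|\asymp R(t)$.*

*Proof.* For an arbitrary solution, introduce the majorant

$$\rho(t)=\exp(-bt)\max\Big\{1,\ \max_{0\le s\le t}\exp(bs)R(s)\Big\}.$$

Then $R\le\rho$, $\rho\to0$, and $\rho(s)\le\exp(b(t-s))\rho(t)$ for $s\le t$. Solving (6) and integrating by parts gives

$$q(t)\le C\exp(-at)+a\int_0^t\exp(-a(t-s))R(s)\,ds\le C\rho(t).$$

Let $t\ge1$ and $e_j(t)\ne0$. Let $\ell\le1$ be maximal such that $e_j\neq0$ on $(t-\ell,t]$. By (15) and (18),

$$|e_j(t)|\le|e_j(t-\ell)|+C\rho(t)\ell+C\int_{t-\ell}^t\|e\|-c\int_{t-\ell}^t\eta^2. \tag{21}$$

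If $\ell=1$, the last integral is bounded away from zero by (11), while the other terms tend to zero. Thus, for large $t$, we have $\ell<1$ and $e_j(t-\ell)=0$.

Since $\int_{t-1}^t\|e\|\le R(t-1)\le C\rho(t)$, (21) gives $\|e\|\le C\rho$. Substituting this back into (21) gives

$$0<|e_j(t)|\le C\rho(t)\ell-c\int_{t-\ell}^t\eta^2\le C\rho(t)\ell-c\ell^3.$$

Therefore $\ell\le C\rho(t)^{1/2}$ and $|e_j(t)|\le C\rho(t)^{3/2}$. Also, $\eta^2\le C\rho(t)$ somewhere in $[t-\ell,t]$. As $\eta$ is Lipschitz, $\eta(t)\le C\rho(t)^{1/2}$.

Now (11) gives $\int_{t-1}^t\|e\|\le C\rho(t)^2$. Since $2b<a$, summing over unit intervals in the solution of (6) gives $q\le C\rho^2$. By (7), $\|\tilde\xi\|\le C\rho^{3/2}$.

If $\exp(bt)R(t)$ is bounded, then $\rho=O(\exp(-bt))$ and the solution is not slow.

Suppose it is unbounded. Then $\rho(t_1)=R(t_1)$ for arbitrarily large $t_1$. Choose such a $t_1$ after which $\|e\|_1\le b\rho/4$. As long as $R\ge\rho/2$, we have $\dot R\ge-bR/2$, so $\exp(bt)R(t)$ increases and $\rho=R$. By continuity, $\rho=R$ on $[t_1,\infty)$.

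This proves (20) and the first two bounds in (19). It also gives $\dot R\ge-CR^{3/2}$, so $R\ge ct^{-2}$ for large $t$. By (4) and (7), the solution is slow. Letting $T\to\infty$ in (16) gives $R\le2\Delta_++CR^{3/2}$, which proves the last bound in (19).

The final assertion follows from (4), (7) and $a\int_t^\infty q=q(t)+R(t)$. ∎

**Remark 2.** The scaling of a single excursion, with duration $R^{1/2}$ and height $R^{3/2}$, is familiar from sliding bifurcations [15]. Heuristically, excursions occur at frequency $R^{(m-1)/2}$, which suggests $\dot R\approx-R^{(m+3)/2}$. This requires the orbit to fill the torus at scale $R^{1/2}$ before $R$ changes appreciably, and that is where the threshold $m+1$ comes from.

### B. The Exact Rates

**Theorem 2.** *Under Assumptions 1 to 4, every slow solution has the following properties.*

*(i) For each $\tau>\tau(\omega)$, $R(t)=O\big(t^{-2/\max\{m+1,\tau\}}\big)$.*

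*(ii) If $\tau(\omega)<m+1$, then*

$$\hat D(\infty)-\hat D(t)\asymp\int_t^\infty\|\xi(s)-\xi^*\|\,ds\asymp t^{-2/(m+1)}, \tag{22a}$$

$$\sup_{s\ge t}\|\xi(s)-\xi^*\|\asymp t^{-3/(m+1)}, \tag{22b}$$

$$\sup_{s\ge t}\|x(s)-x^*\|\asymp t^{-4/(m+1)}\qquad\text{if } r\ge2. \tag{22c}$$

*Proof.* Fix a small $\beta\in(0,1)$. For large $t$, write $R=R(t)$, and let $t'$ be the first time at which $R(t')=(1-\beta)R$. Put $\varrho=(\beta R)^{1/2}$ and $\ell=\varrho/\|\omega\|$. Take $j,\epsilon,p$ as in (17).

By (17) and (19), for almost every $s\in[t,t']$ with $\mathrm{dist}(\phi(s),p)\le2\varrho$,

$$-\epsilon\dot e_j(s)\ge R/3-C(5\beta R+R^{3/2})\ge R/4,$$

provided $\beta$ is small enough and $t$ is large. Let

$$S=\{s\in[t,t'-\ell]:\mathrm{dist}(\phi(s),p)\le\varrho\}.$$

For $s\in S$, the function $e_j$ is monotone on $[s,s+\ell]$ with slope at least $R/4$ in modulus. Thus

$$\max_{[s,s+\ell]}|e_j|\ge\frac{R\ell}{8},\qquad \int_s^{s+\ell}|e_j|\ge\frac{R\ell^2}{16}. \tag{23}$$

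Integrating the second inequality over $s\in S$ gives

$$|S|\frac{R\ell^2}{16}\le\ell\int_t^{t'}\|e\|_1=\ell\beta R,$$

so $|S|\le CR^{-1/2}$. The lower bound in (12) now yields

$$t'-t\le C\big(R^{-(m+1)/2}+R^{-\tau/2}\big)\le CR^{-\nu/2},\qquad \nu=\max\{m+1,\tau\}. \tag{24}$$

Starting from a large $t_0$, set $t_{l+1}=t_l'$. Then $R(t_l)=(1-\beta)^lR(t_0)$, and $t_l\to\infty$ because $R$ never vanishes. Summing (24) gives $t_{l+1}\le CR(t_l)^{-\nu/2}$. Since $R$ is nonincreasing, (i) follows.

For (ii), choose $\tau\in(\tau(\omega),m+1)$. On $[t,t']$, the error is at most $CR^{3/2}$, and it vanishes unless $\eta\le CR^{1/2}$. The upper bound in (12) gives

$$\beta R\le CR^{3/2}\big(t'-t+R^{-\tau/2}\big)R^{m/2}.$$

Since $\tau<m+1$, for large $t$,

$$t'-t\ge cR^{-(m+1)/2}. \tag{25}$$

For $t\in[t_l,t_{l+1}]$ and $l\ge1$, it follows that $t\ge t_l-t_{l-1}\ge cR(t)^{-(m+1)/2}$. With (i) and Lemma 3, this proves (22a). The upper bounds in (22b) and (22c) follow from (19) and (7).

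By (25) and (12), for large $t$ there is a point $s_0\in S\cap[t+1,t'-1]$. Then (23) gives $\sup_{s\ge t}\|e(s)\|\ge cR^{3/2}$. Together with (4) and (7), this is the lower bound in (22b).

For the lower bound in (22c), we must exclude cancellation between nearby excursions. Use (17) with the additional term $2\hat D(s)$, and recall that $\hat D(\infty)>0$. There is a fixed $\ell_0\in(0,1/2)$ such that, for large $t$,

$$\epsilon\dot e_j(s)<0\quad\text{for almost every } s \text{ with } |s-s_0|\le2\ell_0 \text{ and } \epsilon e_j(s)>0.$$

By (20), every point where $e_j\neq0$ is preceded by a zero at distance $O(R^{1/2})$. Hence $\epsilon e_j\le0$ on $[s_0-\ell_0,s_0+\ell_0]$.

Fix a smooth $\chi\ge0$, supported in $[-\ell_0,\ell_0]$ and equal to one near zero. Then

$$cR^2\le\Big|\int\chi(s-s_0)e_j(s)\,ds\Big|\le C\sup_{s\ge t}\big(\|x(s)-x^*\|+\|v(s)\|\big).$$

The first inequality follows from (23) and the constant sign of $e_j$. For the second, write $e=(\hat\gamma-x^*)-(\gamma-x^*)$, use (2), and move all derivatives onto $\chi$. Since $v$ decays exponentially, (22c) follows. ∎

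The next result shows that the threshold $m+1$ cannot be raised.

**Theorem 3.** *Under Assumptions 1 to 4, for almost every phase $\varphi$, every slow solution satisfies*

$$\liminf_{t\to\infty}\frac{-\ln\int_t^\infty\|\xi(s)-\xi^*\|\,ds}{\ln t}=\frac{2}{\max\{m+1,\tau(\omega)\}}, \tag{26}$$

*where $2/\infty=0$.*

*Proof.* By Lemma 3, the integral may be replaced by $R(t)$. Theorem 2 gives the inequality "$\ge$", and gives equality if $\tau(\omega)<m+1$. It remains to bound the lower limit by $2/\tau$, for each rational $\tau\in(0,\tau(\omega))$ and almost every $\varphi$.

By (10) and nonresonance, there are $k^{(l)}\in\mathbb Z^m$ with $K_l=\|k^{(l)}\|\ge2^l$ and $|\omega^Tk^{(l)}|\le K_l^{-\tau}$. For uniformly distributed $\varphi$, each $(\varphi-p)^Tk^{(l)}$ is uniform modulo $2\pi$. The Borel–Cantelli lemma shows that, for almost every $\varphi$,

$$\mathrm{dist}\big((\varphi-p)^Tk^{(l)},2\pi\mathbb Z\big)\ge2l^{-2}$$

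for all $p\in P$ and all large $l$.

Put $T_l=l^{-2}K_l^\tau$. During $[0,T_l]$, the angle $\phi(t)^Tk^{(l)}$ moves by at most $l^{-2}$. Hence $\eta\ge l^{-2}K_l^{-1}$ on this interval.

By (20), after a fixed time, $R$ cannot decrease while $R<c\eta^2$. Therefore $R(T_l)\ge cl^{-4}K_l^{-2}$ for large $l$. Since $\ln l=o(\ln K_l)$, the lower limit is at most $2/\tau$. ∎

### C. Occurrence of Slow Solutions

**Theorem 4.** *Under Assumptions 1 to 4, the following hold.*

*(i) For every initial condition with $\Delta(0)>0$, there is $\kappa^*$ such that, for all $\kappa>\kappa^*$, every solution starting there is slow.*

*(ii) For every $\kappa\ge0$, there is a nonempty open set of initial conditions from which every solution is slow.*

*Neither $\kappa^*$ nor the open set depends on $\varphi$.*

*Proof.* By (18) and Lemma 3, it suffices to prove $\Delta(t)\ge c\exp(-bt/2)$.

(i) By (14) and (15), there is $L$, independent of $\kappa$ and $\varphi$, such that while $\Delta>0$,

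$$|\dot\Delta|\le L\|e\|_1,\qquad \frac{d}{dt}\|e\|_1\le-(\kappa-L)\|e\|_1+L\Delta+Lq.$$

For $Z=\Delta-\alpha\|e\|_1-\beta q$, this gives

$$\dot Z+\alpha LZ\ge\big[\alpha(\kappa-L)-L-\beta-\alpha^2L\big]\|e\|_1+\big[\beta a-\alpha L(1+\beta)\big]q.$$

Choose $\beta\in(0,1)$ and then $\alpha>0$ so small that $Z(0)>0$ and $2\alpha L\le\beta b$. The second bracket is then positive, and so is the first for large $\kappa$. Since $Z>0$ implies $\Delta>0$, we obtain $\Delta(t)\ge Z(t)\ge Z(0)\exp(-bt/2)$ for all $t$.

(ii) Within a sufficiently large fixed open ball, consider the initial conditions satisfying

$$0<\Delta(0)<\Delta^*,\qquad \|e(0)\|+q(0)<\Delta(0)^2.$$

They form a nonempty open set. We choose first a small $\alpha\in(0,1)$ and then a small $\Delta^*<\alpha$. The constants below are uniform on the ball and do not depend on these two numbers.

We claim that $\|e\|<\alpha\Delta$ for all time. This holds at time zero. Suppose it first fails at $T$.

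On $[0,T]$, (14) gives $|\dot\Delta|\le C\alpha\Delta\le b\Delta/2$. Then (6) and (7) give $q+\|\tilde\xi\|\le C\alpha\Delta$. For $\bar\Delta=\max_{[0,T]}\Delta$, (14) and (16) yield

$$\bar\Delta\le\Delta(0)+C\big(\hat D(T)-\hat D(0)\big)\le C\Delta(0)+C\alpha\bar\Delta.$$

Hence $\bar\Delta\le C\Delta^*$ when $\alpha$ is small.

If $e_j(T)\ne0$, let $\ell\le\min\{1,T\}$ be maximal such that $e_j\ne0$ on $(T-\ell,T]$. By (15) and (11),

$$|e_j(T)|\le|e_j(T-\ell)|+C\Delta(T)\ell-c\ell^3.$$

For small $\Delta^*$, this excludes $\ell=1$. So either $e_j(T-\ell)=0$, or $\ell=T<1$ and $|e_j(0)|\le C\Delta(T)^2$. Maximizing over $\ell$ gives

$$\|e(T)\|\le C\Delta(T)^{3/2}<\alpha\Delta(T)$$

for small $\Delta^*$, a contradiction. The claim holds, and therefore $\Delta(t)\ge\Delta(0)\exp(-bt/2)$. ∎

**Remark 3.** The initialization $\hat D(0)=0$ always has $\Delta(0)>0$, so it produces slow solutions when $\kappa$ is large. Since $m$ is arbitrary, no positive power of $1/t$ bounds the error of (3) for all bounded disturbances, even with a constant depending on the solution. By Theorem 3, two sinusoids whose frequency ratio is a Liouville number already exclude every such bound on the integrated error.

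**Remark 4.** For scalar $e$, $g=0$ and $\kappa=0$, system (5) is the classical adaptive sliding mode loop of [6]. Take $d(t)=\sin t$. On an open set of initial conditions, $e$ leaves zero infinitely often, its envelope has order $t^{-3/2}$, and the gain approaches its limit at order $t^{-1}$. Thus finite-time convergence fails for this loop if it is understood as $e\equiv0$ after a finite time.

### D. Exponential Convergence under Bounded Disturbances

We now drop Assumption 4. Choose any $\lambda,h>0$ and replace (3d), for every player, by

$$\dot{\hat D}_i=\|e_i\|_1+\lambda\,\mathrm{dist}(\hat D_i,h\mathbb Z). \tag{27}$$

The new term pushes the gain toward the next lattice point. Once the gain is near that point, the remaining distance acts as an exponentially shrinking allowance for the integrated error. If the error exceeds it, the gain moves on to the following point. In this respect the term plays the part of a monitoring function [10].

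**Theorem 5.** *Under Assumptions 1 to 3 and $0<\delta<\delta^*$, every solution of (1), (3a) to (3c) and (27) is global and bounded, and so are the inputs. The estimates $\hat\theta_i$ and $\hat D_i$ converge, and*

$$\|e_i(t)\|=O(\exp(-\lambda t/2)).$$

*Consequently, $\boldsymbol x(t)\to\boldsymbol x^*$ exponentially. If $\lambda>2a$, then $\|\xi_i(t)-\xi_i^*\|=O(\exp(-at))$ for all $i$.*

*Proof.* Drop the player index, and let $M=\sup_t\|d(t)\|_\infty$. Consider

$$W=\tfrac12\|e\|^2+\tfrac12\tilde\theta^T\Lambda^{-1}\tilde\theta+\tfrac12(M-\hat D)_+^2.$$

Since $\dot{\hat D}\ge\|e\|_1$,

$$\dot W\le(M-\hat D)\|e\|_1-(M-\hat D)_+\dot{\hat D}\le0.$$

Thus $e$ and $\tilde\theta$ are bounded. Estimate (7) does not involve the gain update, so $\xi$ is bounded too. Choose $E$ and $M'$ with $\|e\|_1\le E$ and $\|g\tilde\theta+d\|_\infty\le M'$. Then $0\le\dot{\hat D}\le E+\lambda h$, so the solution is global.

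Suppose $\hat D\ge M'+1$ at some time. From then on, $\frac{d}{dt}|e_j|\le-1$ almost everywhere on $\{e_j\ne0\}$. Hence $e\equiv0$ after at most $E$ further units of time. Afterwards, $\hat D$ solves the Lipschitz equation $\dot{\hat D}=\lambda\,\mathrm{dist}(\hat D,h\mathbb Z)$ and cannot cross its equilibria $h\mathbb Z$. Therefore $\hat D$ is bounded in every case, and so is $u$.

The monotone gain has a limit. This limit lies in $h\mathbb Z$, since otherwise $\dot{\hat D}$ would eventually be bounded away from zero. Put $Q=\hat D(\infty)-\hat D\ge0$. Once $Q<h/2$, (27) becomes

$$\dot Q=-\lambda Q-\|e\|_1.$$

It follows that

$$\int_t^\infty\|e\|_1\le Q(t)\le C\exp(-\lambda t),$$

and in particular $\hat\theta$ converges.

Finally, $e$ is Lipschitz with some constant $L>0$, so

$$\frac{|e_j(t)|^2}{2L}\le\int_t^\infty|e_j|\le C\exp(-\lambda t).$$

The assertions about $\boldsymbol x$ and $\xi_i$ follow from (6) and (7). ∎

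**Remark 5.** The design parameters $\lambda$ and $h$ require no information about $d_i$ or $\theta_i$. The bounds on the signals depend on $d_i$ only through its supremum. The constant in the exponential estimate, however, depends on the solution, so Theorem 5 does not assert uniform exponential stability. As in [5], measurements are assumed exact, and $\hat\theta_i$ need not converge to $\theta_i$.
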